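\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\def\Gb{\overline G}
\def\Ec{{\cal E}}
\def\Hc{{\cal H}}
\def\Ic{{\cal I}}
\def\Rc{{\cal R}}
\def\proof{\noindent{\bf Proof. }}
\def\ep{\hbox{ }\hfill$\Box$\medskip}

\begin{document}
\title{Optimal insurance beyond the non-bankruptcy boundary:\\ ruin asymptotics under lognormal and Weibull type shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent buys proportional insurance dynamically against compound Poisson claims. Her income exceeds the mean claim rate but does not pay for full cover, so bankruptcy before a given horizon can be excluded only above a linear boundary. We study the smallest probability of bankruptcy below this boundary, for large wealth and for heavy-tailed claims of lognormal or Weibull type. For the infinite horizon we find the exact asymptotics of this probability and of the optimal retention. For lognormal type claims we find an exact asymptotic formula, uniform over all horizons which stay a fixed proportion away from the boundary. Its constant is the exponential of an entropy. For Weibull type claims and horizons proportional to wealth this formula is false, and the logarithmic asymptotics are given by the least supersolution of a dual Hamilton Jacobi Bellman equation.
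\end{abstract}

\noindent{\bf Key words:} Optimal insurance; proportional reinsurance; ruin probability; subexponential claims; stochastic control; duality

\medskip
\noindent{\bf MSC Classification (2020):} 93E20, 91G05, 60F10.

\section{Introduction}

We consider the insurance decision of an agent who cannot afford to rule out bankruptcy. She earns $\alpha$ per unit of time and faces claims with intensity $\varrho$ and tail $\Gb$. At each instant she retains a fraction $\theta\in[0,1]$ of the claims, and full cover costs $\beta$ per unit of time. Continuous-time models of insurance demand go back to Briys \cite{bri} and Gollier \cite{gol}. Mnif \cite{mnif} required the wealth to remain nonnegative up to a horizon $T$, and treated utility maximization with bounded claims by duality. This duality, which relies on Mnif and Pham \cite{mp}, produces a boundary: the requirement can be met if and only if the initial wealth satisfies $x\geq(\beta-\alpha)T$. When $\beta>\alpha$, as in the numerical study \cite{mnif2}, every agent is below the boundary once the horizon is long enough. We ask how small she can then make the probability of bankruptcy, and how she should insure. The smallest probability is denoted by $\psi(T,x)$.

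In risk theory, the case $T=\infty$ is the reinsurance problem of Schmidli \cite{sch01}, who characterized the solution by a Hamilton Jacobi Bellman (HJB) equation. The corresponding investment problem is due to Hipp and Plum \cite{hp}. Its asymptotics were found by Hipp and Schmidli \cite{hs} for small claims, and by Gaier and Grandits \cite{gg} and Schmidli \cite{sch05} for large claims. For proportional reinsurance alone, Schmidli \cite[Chapter 4]{sch08} obtained the asymptotics for small claims and for regularly varying tails. For the heavy tails in between, which include the lognormal and Weibull laws, he showed that every fixed retention can be beaten by an order of magnitude. To our knowledge the asymptotics have remained open in this case. The difficulty is that the optimal retention tends to the level $\theta_0$ at which the wealth has zero drift, where the approximation of Embrechts and Veraverbeke \cite{ev} has a pole. Finite horizons were studied numerically by Dickson and Waters \cite{dw}, and we know of no asymptotic formula for them with such claims.

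In this paper $\alpha$ lies strictly between the mean claim rate and $\beta$. The claim distribution is continuous, and its hazard rate $h$ is eventually continuous and regularly varying with index $\kappa-1$, where $0\leq\kappa<1$, with $zh(z)\to\infty$. We prove three results as $x\to\infty$.

The first one gives the exact asymptotics of $\psi(\infty,x)$ and of the optimal retention $\theta^*(x)$ in this whole class. In particular
\[
\psi(\infty,x)\sim \frac{e\,\varrho\,x}{\beta-\alpha}\,\Gb\Big(\frac{x}{\theta_0}\Big)
\qquad\mbox{if and only if}\qquad zh(z)^2\to0 ,
\]
where $e$ is Euler's number. This covers the lognormal law and the Weibull laws of shape $\kappa<1/2$. For the Weibull laws of shape $1/2\leq\kappa<1$, an explicit finite series is added to the exponent.

The second result concerns claims of lognormal type, that is $zh(z)\sim a(\log z)^p$ with $a,p>0$. It gives the exact asymptotics of $\psi(T,x)$, uniformly in $T\geq(1+\delta)x/(\beta-\alpha)$ for each $\delta>0$. The formula is the rate of claims above one critical size, multiplied by the exponential of an entropy.

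The third result concerns $0<\kappa<1$ and horizons proportional to $x$. Here the one-claim formula is false even on the logarithmic scale, however small $\kappa$ is. We identify the logarithmic asymptotics through a dual HJB equation which accounts for several successive claims. We do not obtain the prefactor in this case.

Several ideas come from earlier work. Nonincreasing deflators for a positivity constraint appear in El Karoui and Jeanblanc \cite{ej} and in \cite{mp,mnif}. For uncontrolled processes, the threshold $\kappa=1/2$ and truncated Cram\'er series are known from Nagaev \cite{nag}, Asmussen et al. \cite{aks} and, in heavy traffic, Olvera-Cravioto and Glynn \cite{og}. The cost $\sum z_i^\kappa$ of several Weibull jumps is the rate function in Bazhba et al. \cite{bbrz}. Korn et al. \cite{kms} studied reinsurance against an opponent who holds a budget of claims.

Section 2 sets up the model and Section 3 introduces the dual objects. Sections 4 and 5 treat the infinite and the finite horizon. The three theorems are proved in the Appendix.

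\section{Problem formulation}

Let $\mu(dt,dz)$ be a Poisson random measure with compensator $\varrho\,G(dz)dt$, where $\varrho>0$ and $G$ is a distribution on $(0,\infty)$, and let $\tilde\mu$ be the compensated measure. We write $\Gb=1-G=e^{-H}$ and $m_j=\int z^jG(dz)$. A strategy is a process $\theta$ with values in $[0,1]$, predictable for the filtration of $\mu$. Throughout the paper $\varrho m_1<\alpha<\beta$, and
\[
c:=\beta-\alpha,\qquad \ell:=\beta-\varrho m_1,\qquad \theta_0:=\frac c\ell\in(0,1),\qquad \underline\theta:=\frac c\beta<\theta_0 .
\]
The wealth is
\begin{align}
X_t&=x+\int_0^t\big(\alpha-\beta(1-\theta_s)\big)ds-\int_0^t\!\!\int\theta_sz\,\mu(ds,dz)\nonumber\\
&=x+\int_0^t(\ell\theta_s-c)\,ds-N_t,\qquad N_t:=\int_0^t\!\!\int\theta_sz\,\tilde\mu(ds,dz).\label{wealth}
\end{align}
For $x\geq0$ and $T\in[0,\infty]$, let $\Rc_T$ be the event that $X_t<0$ for some $t\leq T$. The value function is
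\[
\psi(T,x):=\inf_\theta P(\Rc_T),\qquad \psi(x):=\psi(\infty,x).
\]
It is nondecreasing in $T$ and nonincreasing in $x$. The next assumption is in force everywhere.

\begin{Assumption}\label{tail}
The function $G$ is continuous. On a half-line, $H$ has a continuous derivative $h$, which is regularly varying with index $\kappa-1$ for some $\kappa\in[0,1)$. Moreover $L(z):=zh(z)\to\infty$.
\end{Assumption}

The claims are of {\it lognormal type} if $L(z)\sim a(\log z)^p$ with $a,p>0$, so that $\kappa=0$. They are of {\it Weibull type} if $\kappa>0$. The lognormal and Benktander I laws are of the first type. The heavy-tailed Weibull and Benktander II laws are of the second.

\medskip
\noindent{\bf Notations:} The letter $C$ stands for a positive constant whose value may vary. We set $\Gb(u/0):=0$.

\begin{Lemma}\label{rv}
As $y\to\infty$, the following properties hold.\\
1) $\sup_{z\geq y}h(z)\sim h(y)$, $L(y)/H(y)\to\kappa$ and $H(y)/\log y\to\infty$. The function $H$ is regularly varying with index $\kappa$, and all the moments $m_j$ are finite.\\
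2) $\log\big(\Gb(z)/\Gb(y)\big)=(1+o(1))L(y)(1-z/y)$ whenever $z/y\to1$.\\
3) $\Gb(z)/\Gb(y)\geq\exp\big(\frac14L(y)(1-z/y)\big)$ for all $0\leq z\leq y$, if $y$ is large.
\end{Lemma}
\proof
The first two assertions of 1), and the regular variation of $H$, are in \cite[Theorems 1.5.3 and 1.5.11, Proposition 1.5.9a]{bgt}. The rest of 1) follows from $L\to\infty$. Property 2) is the uniform convergence theorem for $h$. For 3), integrate the bound $h\geq h(y)/2$ over $[z\vee(y/2),y]$.
\ep

We denote by $N^A$ the martingale $N$ restricted to the claims of size at most $A$.

\begin{Lemma}\label{prob}
Let $\theta$ be a strategy, $a\geq0$, $t\leq T<\infty$ and $\sigma:=\inf\{s:X_s<a\}$. Then, for $A,u,\gamma>0$,
\begin{align}
P\Big(\inf_{s\leq t}X_s<a\Big)&\geq\varrho\,E\int_0^{t\wedge\sigma}\Gb\Big(\frac{X_s-a}{\theta_s}\Big)ds,\label{comp}\\
P(\Rc_T)&\geq P\Big(\inf_{s\leq t}X_s<a\Big)\,\psi(T-t,a),\label{dp}\\
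P\Big(\sup_{s\leq T}N^A_s>u\Big)&\leq\exp\Big(-\gamma u+\varrho T\gamma^2\int_0^Az^2e^{\gamma z}G(dz)\Big).\label{expo}
\end{align}
\end{Lemma}
\proof
The right-hand side of (\ref{comp}) is the expected number of claims in $(0,t\wedge\sigma]$ which take the wealth below $a$, and there is at most one such claim. For (\ref{dp}), note that $X_\sigma\leq a$. Given the past at time $\sigma$, the later claims form a copy of $\mu$ and the remainder of $\theta$ is a strategy. Finally, (\ref{expo}) is the maximal inequality for the exponential supermartingale of $\gamma N^A$, together with $e^v-1-v\leq v^2e^v$ for $v\geq0$.
\ep

\begin{Remark}
{\rm By (\ref{comp}), $P(\Rc_T)=0$ forces $\theta=0$ almost everywhere on $[0,T]$. Thus the boundary of \cite{mnif} persists for unbounded claims: bankruptcy can be excluded if and only if $x\geq cT$.}
\end{Remark}

\section{Dual problem}

For $y>0$, consider the nonincreasing deflator $D_t:=e^{-\ell t/y}$. Integration by parts gives
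\begin{equation}\label{defl}
D_tX_t=x-c\int_0^tD_sds+\ell\int_0^tD_s\Big(\theta_s-\frac{X_s}{y}\Big)ds-\int_0^tD_sdN_s .
\end{equation}
An agent who can always absorb a claim of size $y$ has $\theta\leq X/y$. Up to the martingale term, she therefore needs the capital
\begin{equation}\label{b0}
b_0(T,y):=c\int_0^TD_sds=\theta_0y\big(1-e^{-\ell T/y}\big),
\end{equation}
which solves $\partial_Tb_0+\ell b_0/y=c$. For $0<x<cT\leq\infty$, we denote by $y_0(T,x)$ the unique solution of $b_0(T,y)=x$. In particular $y_0(\infty,x)=x/\theta_0$.

Now let $0<\kappa<1$. On the logarithmic scale, large claims $z_1,\dots,z_j$ are together as likely as one claim of size $(\sum z_i^\kappa)^{1/\kappa}$. We set $y\ominus z:=(y^\kappa-z^\kappa)^{1/\kappa}$ for $0\leq z\leq y$.

\begin{Definition}
A dual supersolution is a function $b$ on $[0,\infty)^2$ such that:\\
(i) $b$ vanishes on both axes, and is positively homogeneous of degree one, nondecreasing in each variable and $c$-Lipschitz in $T$;\\
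(ii) for each $y>0$ and almost every $T$,
\begin{equation}\label{dual}
\frac{\partial b}{\partial T}(T,y)+\inf_{0<z\leq y}\frac{\ell}{z}\big(b(T,y)-b(T,y\ominus z)\big)\geq c .
\end{equation}
\end{Definition}

By (i), $b(T,y)=yb(T/y,1)$ is continuous on $\{y>0\}$. The operator in (\ref{dual}) corresponds to additional claims of size $z$ at the rate $\ell/z$, which is the rate that makes the premium $\beta$ fair.

\begin{Lemma}\label{super}
1) Every dual supersolution satisfies $b>b_0$ on $(0,\infty)^2$.\\
2) Let $\chi(v):=e^v-1$. For $A$ large, $b^\sharp(T,y):=cT\big(1-e^{-\chi(Ay/T)}\big)$, extended by $0$ at $T=0$, is a dual supersolution.\\
3) If $b\leq b^\sharp$ is a dual supersolution and $T>0$, then $b(T,\cdot)$ is an increasing bijection from $(0,\infty)$ onto $(0,cT)$.
\end{Lemma}
\proof
1) The choice $z=y$ in (\ref{dual}) shows that $e^{\ell T/y}(b-b_0)$ is nondecreasing in $T$. Hence $b\geq b_0$, and it is enough to prove strictness for small $T$. Take $z=2^{-1/\kappa}y$, so that $y\ominus z=z$. Then
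\[
\partial_Tb(T,y)\geq c-\frac\ell z\big(cT-b_0(T,z)\big)=c-O(T^2).
\]
Thus $cT-b(T,y)=O(T^3)$, whereas $cT-b_0(T,y)\sim c\ell T^2/(2y)$.

2) Put $v=Ay/T$ and $\chi=\chi(v)$. We have $\partial_Tb^\sharp=c\big(1-e^{-\chi}(1+ve^v)\big)$, and a comparison of derivatives gives $1+ve^v\leq e^\chi$. So (i) holds. For $z=wy$ with $0<w\leq1$, we have $y\ominus z\leq(1-w^\kappa)y$ and, by convexity, $\chi((1-w^\kappa)v)\leq(1-w^\kappa)\chi$. Therefore (\ref{dual}) follows from
\[
wv(1+ve^v)\leq A\ell\big(e^{w^\kappa\chi}-1\big).
\]
This is true for large $A$, because $e^{w^\kappa\chi}-1\geq C^{-1}w(\chi+\chi^{1/\kappa})$ and $v(1+ve^v)\leq C(\chi+\chi^{1/\kappa})$.

3) The bounds $b_0\leq b\leq b^\sharp<cT$ give the limits at $0$ and $\infty$. If $b(T,\cdot)$ were constant on an interval, homogeneity would give $b(T',y)=aT'$ on an open cone, with $a<c$. In this cone the infimum in (\ref{dual}) is zero, so $a\geq c$, a contradiction.
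\ep

\section{Infinite horizon}

We use the following result of Schmidli (\cite{sch01}, see also \cite[Section 2.3]{sch08}). It holds for every continuous $G$ with $\varrho m_1<\alpha<\beta$.

\begin{Proposition}\label{hjb}
We have $p_0:=1-\psi(0)>0$ and $\psi(x)=\int_x^\infty f$, where $f$ is continuous and
\begin{equation}\label{volterra}
f(x)=\inf_{\underline\theta<\theta\leq1}\frac{\varrho}{\beta\theta-c}\Big(p_0\Gb\Big(\frac x\theta\Big)+\int_0^xf(v)\Gb\Big(\frac{x-v}{\theta}\Big)dv\Big).
\end{equation}
If $\theta^*(x)$ is a Borel minimizer, then the feedback $\theta^*(X_{t^-})$ is optimal.
\end{Proposition}

Here $\Gb>0$, so $f$ is positive and the infimum is attained. Fix an integer $\nu\geq1$ with $(\nu+2)(1-\kappa)>1$, and define the polynomial
\[
k(s):=\varrho\sum_{j=1}^{\nu}\frac{m_{j+1}}{(j+1)!}\,s^j .
\]

\begin{Definition}
A critical size is a $C^1$ function $y$ on a half-line such that, as $x\to\infty$,
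\begin{equation}\label{crit}
y'(x)\to\frac1{\theta_0}\qquad\mbox{and}\qquad \ell-\frac{c\,y(x)}{x}=k\Big(\frac{xy'(x)}{y(x)}\,h(y(x))\Big)+o\Big(\frac1{L(x)}\Big).
\end{equation}
\end{Definition}

By the smooth variation theorem \cite[Theorem 1.8.2]{bgt}, we may fix a positive $C^1$ function $\tilde h(x)\sim h(x/\theta_0)$ with $x\tilde h'(x)=O(\tilde h(x))$.

\begin{Lemma}\label{exist}
There exists a critical size such that $\displaystyle \frac{x}{\theta_0}-y(x)\sim\frac{\varrho m_2}{2c}\,x\,h\Big(\frac x{\theta_0}\Big)$.
\end{Lemma}
\proof
Set $y=x(\ell-k(s))/c$, where $s(x)$ solves
\[
xs'=\frac{\ell-k(s)}{k'(s)}\Big(1-\frac{s}{h(y)}\Big).
\]
Then $xy'/y=s/h(y)$, so the equation in (\ref{crit}) holds without remainder. Uniformly for $q:=s/\tilde h\in[1/2,2]$, we have
\[
x\tilde h\,q'=\frac{\ell}{k'(0)}(1-q)+o(1).
\]
By Peano's theorem there is a solution with $q=1$ at a large initial point. It cannot leave $[1/2,2]$, so it is global, and $q\to1$ because $\int^\infty dx/(x\tilde h)=\infty$. Hence $y\sim x/\theta_0$ and $xy'/y\to1$. Finally $x/\theta_0-y=xk(s)/c$.
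\ep

\begin{Theorem}\label{infinite}
Under Assumption \ref{tail}, let $y$ be any critical size and $\theta^*(x)$ any minimizer in (\ref{volterra}). Then, as $x\to\infty$,
\[
\psi(x)\sim\frac{e\varrho x}{c}\,\Gb(y(x))\sim\frac{\varrho x}{c}\,\Gb\Big(\frac{x}{\theta^*(x)}\Big),
\qquad
\theta^*(x)=\frac{x}{y(x)}\Big(1+\frac{1+o(1)}{L(y(x))}\Big).
\]
\end{Theorem}
\proof
The proof is given in Section \ref{pinf}.
\ep

The second equivalent has a simple meaning. It is the current rate of ruinous claims, multiplied by the time $x/c$ during which non-bankruptcy could be guaranteed.

\begin{Corollary}\label{sqrt}
Under Assumption \ref{tail},
\[
\frac{\theta^*(x)}{\theta_0}-1\sim\frac{1}{L(x/\theta_0)}+\frac{\varrho m_2}{2\ell}\,h\Big(\frac x{\theta_0}\Big).
\]
Moreover $\psi(x)\sim e\varrho x\,\Gb(x/\theta_0)/c$ if and only if $zh(z)^2\to0$.
\end{Corollary}
\proof
Apply Theorem \ref{infinite} to the function of Lemma \ref{exist}. This gives the first assertion. For the second, Lemma \ref{rv} yields $\log\big(\Gb(y(x))/\Gb(x/\theta_0)\big)\sim\varrho m_2\,x\,h(x/\theta_0)^2/(2c)$.
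\ep

\begin{Corollary}
Let $\Gb(z)=\exp(-z^\kappa)$ with $0<\kappa<1$. There is a unique polynomial $Q$ of degree at most $\nu$ with $Q(0)=1$ and
\[
\ell\big(1-Q(u)\big)=k\Big(\kappa u\,Q(u)^{\kappa-2}\big(Q(u)-(1-\kappa)uQ'(u)\big)\Big)+O(u^{\nu+1}),\qquad u\to0 .
\]
With $z=x/\theta_0$, we have $\psi(x)\sim\frac{e\varrho x}{c}\exp\big(-z^\kappa Q(z^{\kappa-1})^\kappa\big)$. For $\kappa<2/3$ this reads
\[
\psi(x)\sim\frac{e\varrho x}{c}\exp\Big(-z^\kappa+\frac{\kappa^2\varrho m_2}{2\ell}\,z^{2\kappa-1}\Big).
\]
\end{Corollary}
\proof
The coefficient of $u^j$ on the right involves only the coefficients of $Q$ of order less than $j$, so $Q$ is determined recursively. The function $y(x)=zQ(z^{\kappa-1})$ satisfies (\ref{crit}), since $(\nu+1)(1-\kappa)>\kappa$. For $\kappa<2/3$ take $\nu=1$, which gives $Q(u)=1-\kappa\varrho m_2u/(2\ell)$.
\ep

\section{Finite horizon}

For $\lambda\in(0,\infty]$, set $\omega(s):=e^{-s}-e^{-\lambda}$ and $W:=\int_0^\lambda\omega$. Define
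\[
\Ec(\lambda):=\exp\Big(-\int_0^\lambda\frac{\omega(s)}{W}\log\frac{\omega(s)}{W}\,ds\Big).
\]
The exponent is the entropy of the density proportional to $D_t-D_T$, in the time scale $s=\ell t/y$ with $\lambda=\ell T/y$. The function $\Ec$ is positive and continuous on $(0,\infty]$, and $\Ec(\infty)=e$.

\begin{Theorem}\label{lognormal}
Let the claims be of lognormal type and let $\delta>0$. Then, as $x\to\infty$, uniformly in $T\in[(1+\delta)x/c,\infty]$,
\[
\psi(T,x)\sim\Ec\Big(\frac{\ell T}{y}\Big)\,\frac{\varrho y}{\ell}\,\Gb(y),\qquad y=y_0(T,x).
\]
\end{Theorem}
\proof
The proof is given in Section \ref{plog}.
\ep

The proof also gives nearly optimal strategies. For $T$ proportional to $x$, the retention is deterministic until the first large claim. It keeps the rate of ruinous claims approximately proportional to $D_t-D_T$.

\begin{Theorem}\label{weibull}
Let the claims be of Weibull type. There exists a least dual supersolution $b_\kappa$. For $0<x<cT<\infty$, the equation $b_\kappa(T,y)=x$ has a unique solution $y_\kappa(T,x)$, and
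\[
\lim_{n\to\infty}\frac{-\log\psi(nT,nx)}{H(n)}=y_\kappa(T,x)^\kappa<y_0(T,x)^\kappa .
\]
\end{Theorem}
\proof
The proof is given in Section \ref{pwei}.
\ep

\begin{Remark}
{\rm The formula of Theorem \ref{lognormal} would give the limit $y_0(T,x)^\kappa$. So for Weibull laws of shape $\kappa<1/2$, this formula is exact when $T=\infty$, and wrong on the logarithmic scale when $T$ is proportional to $x$. The proof of Lemma \ref{super} shows the reason: close to the horizon, two successive claims are more dangerous than one.}
\end{Remark}

\section{Appendix}

\subsection{Proof of Theorem \ref{infinite}}\label{pinf}

All limits are taken as $x\to\infty$. We write
\[
y=y(x),\quad L=L(y),\quad \bar\theta=x/y,\quad J(x)=H(y(x)),\quad r=J'(x),\quad V=x^{(1-\kappa)/2}.
\]
Then $\bar\theta\to\theta_0$, $r\sim h(x/\theta_0)/\theta_0$, $Vr\to0$, $L=o(x)$ and $r^{\nu+1}=o(1/L)$. Condition (\ref{crit}) becomes
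\begin{equation}\label{crit2}
\ell-c/\bar\theta-k(\bar\theta r)=o(1/L).
\end{equation}
For $\theta\in[\underline\theta,1]$, define $t$ by $\theta=\bar\theta(1+t/L)$, and set $\Gamma:=\Gb(x/\theta)/\Gb(y)$. By Lemma \ref{rv},
\begin{equation}\label{gam}
\Gamma=e^t+o(1)\ \mbox{ for bounded }t,\qquad \Gamma\geq e^{\theta_0t/5}\ \mbox{ for }t\geq0\mbox{ and large }x .
\end{equation}
Equation (\ref{volterra}) says that
\[
\Hc_\theta(x):=(\beta\theta-c)f(x)-\varrho\int_0^xf(v)\Gb\Big(\frac{x-v}\theta\Big)dv-\varrho p_0\Gb\Big(\frac x\theta\Big)\leq0,
\]
with equality at $\theta^*(x)$. We compare $f$ with the functions
\[
\varphi(x):=K(x)\hat f(x),\qquad \hat f(x):=\frac{e\varrho}{c}\,\frac{x\tilde h(x)}{\theta_0}\,e^{-J(x)}\sim\frac{e\varrho}{c}L\,\Gb(y),
\]
defined on a fixed half-line $[x_1,\infty)$. Here $K$ is any positive function such that $\log K$ is a $1$-Lipschitz function of $\log x$. The remainders below are uniform in $K$.

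\medskip
\noindent$\star$ {\it Step 1: small claims.} Uniformly in $\theta\in[\underline\theta,1]$,
\begin{equation}\label{near}
(\beta\theta-c)\varphi(x)-\varrho\int_0^V\varphi(x-u)\Gb(u/\theta)\,du=e\varrho K(x)\Gb(y)\big(t+o(1+|t|)\big).
\end{equation}
To see this, let $0\leq u\leq V$. We have $\bar\theta(x)-\bar\theta(x-u)=O(u/x)$, and $k'\geq k'(0)>0$ on $[0,\infty)$. So (\ref{crit2}) gives $r(x)-r(x-u)=o((1+u)/L)$. The factors of $\varphi$ other than $e^{-J}$ have logarithmic derivative $O(1/x)$. Hence
\[
\log\frac{\varphi(x-u)}{\varphi(x)}=ru+o\Big(\frac{u+u^2}{L}\Big).
\]
Both this logarithm and $ru$ are $O(Vr)=o(1)$. Therefore
\[
\frac{\varphi(x-u)}{\varphi(x)}=\sum_{j=0}^\nu\frac{(ru)^j}{j!}+o\Big(\frac{1+u^{\nu+1}}{L}\Big).
\]
We have $\int_0^\infty u^j\Gb(u/\theta)du=\theta^{j+1}m_{j+1}/(j+1)$, and the part of this integral beyond $V$ is smaller than any power of $1/x$. So the left-hand side of (\ref{near}) equals
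\[
\varphi(x)\big[\theta(\ell-k(\theta r))-c+o(1/L)\big].
\]
By (\ref{crit2}), the function $\theta\mapsto\theta(\ell-k(\theta r))-c$ is $o(1/L)$ at $\bar\theta$. Its derivative is $\ell+o(1)$ uniformly. Since $\theta-\bar\theta=\bar\theta t/L$ and $\ell\bar\theta\to c$, we obtain (\ref{near}).

\medskip
\noindent$\star$ {\it Step 2: claims which are ruinous or nearly so.} We have $Vh(x)\to0$ and $p_0+\int_0^Vf\to1$. Thus, uniformly in $\theta\in[\underline\theta,1]$,
\begin{equation}\label{far}
p_0\Gb\Big(\frac x\theta\Big)+\int_0^Vf(v)\Gb\Big(\frac{x-v}\theta\Big)dv=(1+o(1))\,\Gamma\,\Gb(y).
\end{equation}

\noindent$\star$ {\it Step 3: intermediate claims.} Suppose that $\theta=\theta(x)\to\theta_0$. For each fixed $M$ and large $x$,
\begin{equation}\label{mid}
e^{-J(v)}\,\Gb\Big(\frac{x-v}{\theta}\Big)\leq x^{-M}(1+\Gamma)\Gb(y),\qquad V\leq v\leq x-V .
\end{equation}
Indeed, let $F_1=J$ and $F_2=H(\cdot/\theta)$. By Lemma \ref{rv}, uniformly in $w\geq V$,
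\[
F_i(w)\sim H(w/\theta_0),\qquad w\sup_{w'\geq w}F_i'(w')\leq(\kappa+o(1))H(w/\theta_0).
\]
For $V\leq w\leq x/2$ and $\{i,j\}=\{1,2\}$, it follows that
\[
F_i(w)+F_j(x-w)\geq F_j(x)+(1-\kappa-o(1))H(w/\theta_0).
\]
Take $w=v\wedge(x-v)$. Since $H(V/\theta_0)/\log x\to\infty$, this proves (\ref{mid}).

\medskip
\noindent$\star$ {\it Step 4: upper bound.} Fix $\epsilon\in(0,1)$ and take $K(x)=(1+\epsilon)\max(1,A/x)$. Let $x_2$ be a large number with $V(x_2)\geq x_1$. It is fixed below independently of $A$. Choose $A$ such that $f<\varphi$ on $[x_1,x_2]$. Suppose that there is a first point $x>x_2$ with $f(x)=\varphi(x)$, and take $t=1$ there. We bound $f$ by $\varphi$ on $[V,x]$, where $\varphi(v)\leq Cx^2K(x)e^{-J(v)}$. Then (\ref{near}), (\ref{far}) and (\ref{mid}) give
\[
0\geq\Hc_\theta(x)\geq e\varrho\,\Gb(y)\big[K(x)(1+o(1))-1-o(1)\big].
\]
As $K\geq1+\epsilon$, this is impossible when $x_2$ is large. Hence $f<\varphi$ on $[x_1,\infty)$, and $\limsup f/\hat f\leq1+\epsilon$.

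\medskip
\noindent$\star$ {\it Step 5: lower bound.} Take $K(x)=(1-\epsilon)\min(1,x/A)$, with $A$ such that $f>\varphi$ on $[x_1,x_2]$. At a first point $x>x_2$ with $f(x)=\varphi(x)$, take $\theta=\theta^*(x)$. Dropping the intermediate claims, we get
\[
0=\Hc_\theta(x)\leq\varrho\,\Gb(y)\big[eK(x)\big(t+o(1+|t|)\big)-(1+o(1))\Gamma\big].
\]
Choose $t_1\geq1$ such that $e^{\theta_0t/5}\geq4t$ for $t\geq t_1$. When $x_2$ is large, the bracket is negative in all cases. This is clear for $t\leq-1$, and follows from (\ref{gam}) for $t\geq t_1$. For $-1\leq t\leq t_1$ it follows from (\ref{gam}) and $eKt\leq(1-\epsilon)e^t$. This contradiction shows that $\liminf f/\hat f\geq1-\epsilon$.

We have proved that $f\sim e\varrho L\Gb(y)/c$. The derivative of $x\Gb(y(x))$ is equivalent to $-L\Gb(y)$, so integration gives $\psi(x)\sim e\varrho x\Gb(y)/c$.

\medskip
\noindent$\star$ {\it Step 6: the optimal retention.} Let $\theta=\theta^*(x)$. From $\Hc_\theta(x)=0$ we get $\varrho p_0\Gamma\Gb(y)\leq\beta f(x)$. Thus $\Gamma=O(L)$, $t\leq C\log L$, and $\limsup\theta\leq\theta_0$. Next, $f(x-u)\sim f(x)$ uniformly in $u\leq V$. So the same equation gives $\beta\theta-c\geq\varrho m_1\theta-o(1)$. Hence $\theta\to\theta_0$, and $\theta$ is an interior maximum of
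\[
\Hc_\theta(x)=(\beta\theta-c)f(x)+\varrho\int_0^{x/\theta}\big(1-\psi(x-\theta z)\big)G(dz)-\varrho\big(1-\psi(x)\big).
\]
For large $z$, the distribution $G$ has the continuous density $L(z)\Gb(z)/z$. The first order condition is therefore
\[
\beta f(x)=\varrho\int_0^{x/\theta}zf(x-\theta z)G(dz)+\frac{\varrho p_0}{\theta}L\Big(\frac x\theta\Big)\Gb\Big(\frac x\theta\Big).
\]
The range $\theta z\leq V$ contributes $(\varrho m_1+o(1))f(x)$. As in Step 2, the range $x-\theta z\leq V$ and the last term together contribute $(1+o(1))\varrho L\Gamma\Gb(y)/\theta_0$. By (\ref{mid}), the rest is $o((1+\Gamma)\Gb(y))$. Since $\ell f(x)\sim e\varrho L\Gb(y)/\theta_0$, we conclude that $\Gamma\to e$. As $\Gamma$ increases with $t$, (\ref{gam}) gives $t\to1$. These are the two remaining assertions.
\ep

\subsection{Proof of Theorem \ref{lognormal}}\label{plog}

The case $T=\infty$ is in Corollary \ref{sqrt}, so let $T<\infty$. Write $y=y_0(T,x)\geq x/\theta_0$, $L=L(y)$ and $\lambda=\ell T/y$. Since $(1-e^{-\lambda})/\lambda=x/(cT)\leq1/(1+\delta)$, we have $\lambda\geq\lambda_0>0$. Put $q:=\Ec(\lambda)/W$, so that
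\begin{equation}\label{ent}
\int_0^\lambda\omega\log(q\omega)\,ds=0,\qquad\int_0^\lambda q\omega\,ds=\Ec(\lambda).
\end{equation}
For $\lambda\geq\lambda_0$, the numbers $q$, $W$ and $\Ec(\lambda)$ are bounded and bounded away from zero. We use the time variable $s=\ell t/y\in[0,\lambda]$. All remainders are deterministic, and uniform in $\lambda$ and in the strategy.

\medskip
\noindent$\star$ {\it Lower bound.} Fix a strategy. Outside $\Rc_T$, set $\Gamma:=\Gb(X/\theta)/\Gb(y)$ and $\Xi:=\int_0^\lambda\Gamma\,ds$. By (\ref{comp}),
\begin{equation}\label{low}
P(\Rc_T)\geq\frac{\varrho y}{\ell}\,\Gb(y)\,E\big[\Xi\,1_{\Rc_T^c}\big].
\end{equation}
The martingale $\int D\,dN$ has variance at most $Cy$. By Doob's inequality, the event $\Omega_0$ on which its modulus never exceeds $y/L^2$ has probability at least $1-CL^4/y=1-o(1)$. We shall prove that
\begin{equation}\label{claim}
\Xi\geq\Ec(\lambda)-o(1)\quad\mbox{on }\Omega_0\setminus\Rc_T .
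\end{equation}
Since $P(\Omega_0\setminus\Rc_T)\geq1-o(1)-P(\Rc_T)$ and $y\Gb(y)\to0$, the lower bound then follows from (\ref{low}).

Fix a path in $\Omega_0\setminus\Rc_T$. We may suppose that $\Xi\leq\Ec(\lambda)$. Define
\[
w:=\frac{DX}{\theta_0y},\qquad v:=L\Big(\theta-\frac Xy\Big),\qquad \eta:=L\Big(1-\frac{X}{\theta y}\Big)\leq L,
\]
with $\eta=-\infty$ when $\theta=0$. If $v>0$, then $v=\theta\eta\leq\eta$, and $\Gamma\geq e^{\eta/4}$ by Lemma \ref{rv}. Hence $\int_0^\lambda v^+ds\leq4\Xi\leq C$. Equations (\ref{defl}) and (\ref{b0}) give
\[
w(s)=\omega(s)+\frac1{\theta_0L}\int_0^se^{-u}v(u)\,du+O(L^{-2}).
\]
As $w(\lambda)\geq0$ and $\omega(\lambda)=0$, we obtain
\begin{equation}\label{budget}
\int_0^\lambda\Pi\,ds\geq-o(1),\qquad\mbox{where }\ \Pi:=\frac{q}{\theta_0}\,e^{-s}v .
\end{equation}
Consequently $\int_0^\lambda e^{-s}|v|\,ds\leq C$, and $w=\omega+O(1/L)$ on $[0,\lambda]$. Note also that
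\[
\Pi=\frac{qw\,\eta}{1-\eta/L}\quad\mbox{if }\eta<L,
\]
with the value $-qwL$ when $\eta=-\infty$.

Fix a small $\epsilon>0$ and let $\Ic:=\{s:\omega(s)\geq\epsilon\}\subset[0,\log(1/\epsilon)]$. We bound $\Gamma-\Pi$ from below. If $\eta\geq L/2$, then $\Gamma-\Pi\geq e^{L/8}-CL\geq1$. Now suppose that $\eta<L/2$.

Outside $\Ic$ we have $\Gamma-\Pi\geq0$. This is clear if $\eta\leq0$. Otherwise $\Pi\leq4q\epsilon\eta\leq e^{\eta/4}$, provided that $16q\epsilon\leq1$.

On $\Ic$ we have $\epsilon/2\leq w\leq2$. Choose a large constant $\eta_1$, depending on $\epsilon$. If $\eta\geq\eta_1$, then $\Gamma-\Pi\geq e^{\eta/4}-4q\eta\geq1$. If $\eta\leq-\eta_1$, then $\Gamma-\Pi\geq qw\eta_1/(1+\eta_1/L)\geq1$. If $|\eta|\leq\eta_1$, then Lemma \ref{rv} gives $\Gamma-\Pi=e^\eta-q\omega\eta+o(1)$. Now $\min_\eta(e^\eta-u\eta)=u(1-\log u)\leq1$ for every $u>0$. So in all cases
\[
\Gamma-\Pi\geq q\omega\big(1-\log(q\omega)\big)-o(1)\quad\mbox{on }\Ic .
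\]

With (\ref{budget}), this yields $\Xi\geq\int_\Ic q\omega(1-\log(q\omega))ds-o(1)$. Outside $\Ic$, the modulus of this integrand is at most $C\omega^{1/2}\leq C\epsilon^{1/4}e^{-s/4}$. By (\ref{ent}) we get $\Xi\geq\Ec(\lambda)-C\epsilon^{1/4}-o(1)$, which proves (\ref{claim}).

\medskip
\noindent$\star$ {\it Upper bound.} Suppose first that $\lambda\geq2\log L$. Then $0\leq y-x/\theta_0\leq y/L^2$, so $\Gb(x/\theta_0)\sim\Gb(y)$, and $\Ec(\lambda)\to e$. The bound follows from $\psi(T,x)\leq\psi(x)$ and Corollary \ref{sqrt}.

Suppose now that $\lambda\leq2\log L$, so that $T\leq Cy\log L$. Fix $\epsilon\in(0,1)$ and define the deterministic functions
\[
\eta:=\epsilon+\max\big(\log(q\omega),-\sqrt L\big),\qquad \zeta:=\frac{y}{1+\eta/L},\qquad
\xi(s):=\theta_0y\int_s^\lambda\exp\Big(-\int_s^u\Big(1+\frac\eta L\Big)\Big)du .
\]
Let $\theta:=\xi/\zeta$. Then $d\xi/dt=\ell\theta-c$. Since $\eta/L\to0$ uniformly, we have $0\leq\theta\leq\theta_0+o(1)\leq1$. Moreover $\int_0^\lambda|\eta|\leq C(1+\lambda)^2\leq C\log^2L$. Expanding the exponential, and using Fubini's theorem and (\ref{ent}), we find
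\[
\xi(0)=x-\frac{\theta_0y}{L}\Big(\int_0^\lambda\omega\eta\,ds+o(1)\Big)\leq x-\frac{\theta_0y}{L}\big(\epsilon W-o(1)\big).
\]
Hence $\xi(0)\leq x-2\Delta$ for large $x$, where $\Delta:=y/L^2$.

The agent uses $\theta$ up to and including the time $\sigma$ of the first claim larger than $\sqrt y$. Afterwards she uses a strategy which is optimal for $\psi(\Delta)$. Before $\sigma$ we have $X\geq\xi+2\Delta-N^{\sqrt y}$. By (\ref{expo}) with $\gamma=y^{-1/2}$,
\[
P\Big(\sup_{t\leq T}N_t^{\sqrt y}>\Delta\Big)\leq\exp\big(-\sqrt y/L^2+C\log L\big)=o(\Gb(y)).
\]
Outside this event, $X\geq\xi+\Delta$ before $\sigma$. A claim of size at most $\zeta$ at time $\sigma$ then leaves $X_\sigma\geq\Delta$. Therefore
\begin{equation}\label{up}
\psi(T,x)\leq\frac{\varrho y}{\ell}\int_0^\lambda\Gb(\zeta(s))\,ds+\varrho T\,\Gb(\sqrt y)\,\psi(\Delta)+o(\Gb(y)).
\end{equation}
Here $H(z)\sim a(\log z)^{p+1}/(p+1)$. So $H(\sqrt y)\sim2^{-p-1}H(y)$ and, by Corollary \ref{sqrt}, $-\log\psi(\Delta)\sim H(y)$. The second term of (\ref{up}) is thus $o(\Gb(y))$.

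By Lemma \ref{rv}, and since $\eta\leq C$,
\[
\Gb(\zeta)/\Gb(y)=e^{(1+o(1))\eta}=e^\eta+o(1)e^{\eta/2}.
\]
Finally $\int_0^\lambda e^{\eta/2}\leq C$, and $\int_0^\lambda e^\eta\leq e^\epsilon\Ec(\lambda)+o(1)$ by (\ref{ent}). As $\epsilon$ is arbitrary, the theorem is proved.
\ep

\subsection{Proof of Theorem \ref{weibull}}\label{pwei}

Let $B(T,y):=\inf\{x\geq0:\psi(T,x)\leq\Gb(y)\}$. This function vanishes on the axes and is nondecreasing in each variable. Buying full cover during a time $t$ shows that $B(T+t,y)\leq B(T,y)+ct$. Let $b_*$ and $b^*$ be the lower and upper limits of $B(nT,ny)/n$ as the real parameter $n$ tends to infinity. Both have property (i) of a dual supersolution, and so they are continuous on $\{y>0\}$.

\medskip
\noindent$\star$ {\it Step 1: $b_*$ is a dual supersolution.} Fix $0<t<T$, $0<z<y$, $0\leq y'<y\ominus z$, $\epsilon>0$ and $x>b_*(T,y)$. Along a sequence $n\to\infty$, there are strategies with initial wealth $nx$ and $P(\Rc_{nT})\leq2\Gb(ny)$. For $0\leq u<y$, let $a(u):=(b_*(T-t,u)-\epsilon)^+\leq x$. For large $n$,
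\begin{equation}\label{level}
P\Big(\inf_{s\leq nt}X_s<na(u)\Big)\leq\frac{2\Gb(ny)}{\Gb(nu)}\longrightarrow0 .
\end{equation}
This is obvious if $a(u)=0$. Otherwise $na(u)<B(n(T-t),nu)$ for large $n$. Then $\psi(n(T-t),na(u))>\Gb(nu)$, and (\ref{dp}) applies.

Let $\sigma$ be the first time at which $X<na(y')$. By (\ref{comp}) and (\ref{level}),
\[
E\int_0^{nt\wedge\sigma}1_{\{nz\theta_s>X_s-na(y')\}}\,ds\leq\frac{2\Gb(ny)}{\varrho\,\Gb(ny')\Gb(nz)}\longrightarrow0,
\]
because $y'^\kappa+z^\kappa<y^\kappa$. Moreover $X_s\leq n(x+\beta t)$ for $s\leq nt$, $P(\sigma<nt)\to0$, and $N_{nt}/n\to0$ in $L^2$. By (\ref{wealth}), with probability tending to one,
\[
\frac{X_{nt}}{n}\leq x+t\Big(\frac\ell z\big(x+\beta t-a(y')\big)-c\Big)+\epsilon .
\]
By (\ref{level}), the left-hand side is at least $a(u)$ with probability tending to one, for each $u<y$. Letting $\epsilon\downarrow0$, $u\uparrow y$ and $x\downarrow b_*(T,y)$, we get
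\[
\frac{b_*(T,y)-b_*(T-t,y)}{t}+\frac\ell z\big(b_*(T,y)+\beta t-b_*(T-t,y')\big)\geq c .
\]
At a point where $b_*(\cdot,y)$ is differentiable, let $t\downarrow0$ and then $y'\uparrow y\ominus z$. This gives the required inequality for all $z<y$. For $z=y$, take $y'=0$ and let $z\uparrow y$.

\medskip
\noindent$\star$ {\it Step 2: $b^*\leq b$ for every dual supersolution $b$.} Define $\Theta(T,0):=\theta_0$ and, for $y>0$,
\[
\Theta(T,y):=\theta_0\wedge\inf_{0<z\leq y}\frac{b(T,y)-b(T,y\ominus z)}{z}.
\]
This function takes values in $[0,\theta_0]$. It is upper semicontinuous on $\{y>0\}$, hence Borel. By (\ref{dual}) and $\partial_Tb\geq0$,
\begin{equation}\label{feed}
\ell\Theta-c\geq-\partial_Tb\ \mbox{ for a.e. }T,\qquad z\,\Theta(T,y)\leq b(T,y)-b(T,y\ominus z)\ \mbox{ for }0\leq z\leq y .
\end{equation}

Fix $T,y,\eta>0$, and choose $\epsilon\in(0,y)$ with $\eta\epsilon^{\kappa-1}>2y^\kappa$. Call a claim large if it exceeds $\epsilon n$, and let $Z_i$ be the large claims up to time $nT$. Let $Y$ start at $y$ and jump from $Y$ to $Y\ominus(Z_i/n)$ at each of them. The agent starts with $n(b(T,y)+\eta)$ and uses $\theta_t=\Theta(T-t/n,Y_{t^-})$. If a large claim exceeds $nY_{t^-}$, she takes $\theta=0$ afterwards. Until such a claim occurs, (\ref{feed}) gives
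\[
X_t\geq n\,b(T-t/n,Y_t)+n\eta-N^{\epsilon n}_t .
\]
So $\Rc_{nT}$ is contained in the union of
\[
\Omega_1:=\Big\{\sup_{t\leq nT}N_t^{\epsilon n}>n\eta\Big\}\quad\mbox{and}\quad\Omega_2:=\Big\{\sum_iZ_i^\kappa>(ny)^\kappa\Big\}.
\]

For $\Omega_1$, take $\gamma=H(\epsilon n)/(2\epsilon n)$, which tends to $0$. The function $H(z)/z$ is regularly varying with negative index, so $\gamma z\leq\frac23H(z)+1$ for $z\leq\epsilon n$ and large $n$. Under $G$, the variable $H(z)$ is standard exponential, and $z^2\leq Ce^{H(z)/6}$. The integral in (\ref{expo}) is therefore bounded, and
\[
P(\Omega_1)\leq\exp(-\gamma n\eta+Cn\gamma^2)=\exp\big(-(\eta\epsilon^{\kappa-1}/2+o(1))H(n)\big)\leq\Gb(ny).
\]

On $\Omega_2$ we have $\sum_iH(Z_i)\geq(1-o(1))H(ny)$. This is clear if some $Z_i$ exceeds $ny$. Otherwise it follows from the uniform convergence of $H(nz)/H(n)$ to $z^\kappa$ on $[\epsilon,y]$. For each $u\in(0,1)$,
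\[
E\exp\Big(u\sum_iH(Z_i)\Big)\leq\exp\Big(\frac{\varrho nT}{1-u}\,\Gb(\epsilon n)^{1-u}\Big)\longrightarrow1 .
\]
Hence $P(\Omega_2)\leq\Gb(ny)^{1-o(1)}$.

It follows that $P(\Rc_{nT})\leq\Gb(ny')$ for each $y'<y$ and large $n$. Thus $b^*(T,y')\leq b(T,y)+\eta$, and we let $y'\uparrow y$ and $\eta\downarrow0$.

\medskip
\noindent$\star$ {\it Step 3: conclusion.} By Steps 1 and 2, $b_\kappa:=b_*=b^*$ is the least dual supersolution. By Lemma \ref{super}, $b_\kappa(T,\cdot)$ is an increasing bijection onto $(0,cT)$ and $b_\kappa>b_0$. So $y_\kappa(T,x)$ is well defined and smaller than $y_0(T,x)$. If $0<y'<y_\kappa(T,x)<y''$, then $B(nT,ny')<nx<B(nT,ny'')$ for large $n$. This implies
\[
\Gb(ny'')<\psi(nT,nx)\leq\Gb(ny').
\]
We take logarithms, divide by $H(n)$, and let $y'$ and $y''$ tend to $y_\kappa(T,x)$.
\ep

\end{document}
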